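\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}[prop]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Nb}{\overline{\mathcal{N}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The exact trade-off between depth and norm\\
in spectrally normalized neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the product of the spectral norms of a network of depth $L$
and unrestricted width must be in order to approximate every $1$-Lipschitz function
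on $[0,1]^d$ within $\eps$. For all $L\geq3$ the answer is
$\sup_{0\leq\eta<1/2}\eps^{-\eta}m(\eta)^{3-L}$, up to a factor which is independent of $\eps$
and subexponential in $L$. Here $m(\eta)=1/\cos(\pi\eta)$ for ReLU networks and
$m(\eta)=\tan(\pi/4+\pi\eta/2)$ for MaxMin networks.
The same function gives matching bounds on the uniform generalization error when $d\geq4$.
It follows that each additional layer gains exactly one logarithmic factor, so that any two
consecutive depths $L,L+1\geq3$ are separated. It also follows that MaxMin networks have a
sharp threshold at depth $\pi^{-1}\log(1/\eps)$, while ReLU networks need a polynomially large
norm at every logarithmic depth. The proofs identify $m(\eta)$ as the norm of the
activation on the homogeneous Sobolev space of order $1+\eta$.
\end{abstract}

\section{Introduction}

Networks whose weight matrices are constrained in spectral norm serve as critics in
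generative adversarial training \cite{miyato} and as certifiably robust models, see
e.g.\ \cite{anil}, \cite{neumayer} and references therein. The product of these norms is
also the leading factor in the margin bounds of \cite{bft}. This product dominates
the Lipschitz constant of the network, and may have to be much larger than it.
Our purpose is to compute this loss as a function of the depth.

\medskip

Given an activation $\sigma$ acting coordinatewise, consider the network $f:=z_L:\R^d\to\R$
defined by
\begin{equation}\label{net}
y_0(x):=x,\qquad z_j:=W_jy_{j-1}+b_j\quad(1\leq j\leq L),\qquad
y_j:=\sigma(z_j)\quad(1\leq j<L).
\end{equation}
Let $\N_L$ be the set of such networks with spectral norms $\|W_j\|\leq1$, arbitrary
biases and arbitrary finite widths. We treat the ReLU $\sigma(t)=t_+$ and the absolute value
$\sigma(t)=|t|$. On $K:=[0,1]^d$, the latter gives the same class as the MaxMin
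(or GroupSort-2) activation of \cite{anil}. By homogeneity, $B\N_L$ is the set of networks
with $\prod_j\|W_j\|\leq B$. We measure the expressive power of this class by
\[
B_L(\eps):=\inf\Big\{B>0\ :\ \inf_{f\in B\N_L}\sup_K|f-g|\leq\eps
\text{ for every $1$-Lipschitz } g:K\to\R\Big\}.
\]
For probability measures $\mu,\nu$ on $K$, we also let
\[
D_L(\mu,\nu):=\sup_{f\in\N_L}\Big|\int f\,d\mu-\int f\,d\nu\Big|.
\]
When $\rho_n$ is the empirical measure of $n$ independent samples from $\rho$, the quantity
$D_L(\rho_n,\rho)$ is the uniform generalization error of $\N_L$.

\medskip

Under operator norms of $\ell_\infty$ type, sorting networks approximate all $1$-Lipschitz
functions \cite{anil}, see \cite{tanielian}, \cite{gkl} for quantitative results.
ReLU networks do not \cite{huster}, and their approximation rates under a growing norm
budget are studied in \cite{jiao}. These arguments do not carry over to the spectral norm,
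for which the approximation power of both architectures is left open in \cite{anil} and
\cite{neumayer}. On the statistical side, the bounds of \cite{bft}, \cite{grs} and
\cite{frobop} involve further matrix norms, which can grow with the width on $\N_L$.
It is shown in \cite{vss} that spectral norms alone give no width-free bound in high
dimension, and the effect of fixing the input dimension is raised there as an open question.
In fixed dimension $d\geq3$, Kantorovich--Rubinstein duality and \cite{fg} give
$\E[D_L(\rho_n,\rho)]\leq\E[\mathcal W_1(\rho_n,\rho)]\leq Cn^{-1/d}$, where $\mathcal W_1$
is the Wasserstein distance. This bound sees neither the depth nor the activation.

\medskip

We show that both quantities are governed, at all depths $L\geq3$, by the function
\begin{equation}\label{Phi}
\Phi_L(\delta):=\inf_{0\leq\eta<1/2}\delta^{\eta}\,m(\eta)^{L-3},\qquad
m(\eta):=\begin{cases}1/\cos(\pi\eta)&\text{(ReLU)},\\
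\tan(\pi/4+\pi\eta/2)&\text{(MaxMin)}.\end{cases}
\end{equation}
Namely, in Propositions~\ref{approx} and~\ref{gen} we prove that
\begin{equation}\label{main}
\frac{c}{\Phi_L(\eps)}\leq B_L(\eps)\leq\frac{M_L}{\Phi_L(\eps)}
\qquad\text{and}\qquad
\frac1{M_L}\leq\frac{\E[D_L(\rho_n,\rho)]}{n^{-1/d}\,\Phi_L(n^{-1/d})}\leq CL,
\end{equation}
where $M_L=CL^3$ for ReLU and $M_L=Ce^{C\sqrt L}$ for MaxMin. The first estimate holds in
every dimension. The second one holds for $d\geq4$, when $\rho$ has a density which is bounded
above and away from zero.

\medskip

At fixed depth, \eqref{main} gives the exact orders
\[
B_L(\eps)\asymp\eps^{-1/2}\big(\log(1/\eps)\big)^{3-L},\qquad
\E[D_L(\rho_n,\rho)]\asymp n^{-3/(2d)}(\log n)^{L-3}.
\]
In Corollary~\ref{hier} we deduce that no finite norm can compensate for the removal of
one layer, whatever the width. In Corollary~\ref{logdepth} we compute the exponents in closed
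form when $L\sim\lambda\log(1/\eps)$. For MaxMin networks, the required norm is a power of
$1/\eps$ if $\lambda<1/\pi$ and is polylogarithmic if $\lambda>1/\pi$.
In this sense one MaxMin layer refines the resolution by the factor $e^\pi\approx23.14$ and no more,
to be compared with the factor $2$ of the folding constructions of \cite{telgarsky}, \cite{neumayer}.
In Corollary~\ref{critic} we determine which fraction of the Wasserstein distance is
detected by a critic of depth $L$.

\medskip

A separation between depths two and three at infinite width was obtained in \cite{parkinson}
under a bound on the sum of squared weights. We are not aware of an earlier separation of all
consecutive depths under spectral constraints. The boundedness of $u\mapsto|u|$ on Sobolev
spaces of order less than $3/2$ is due to \cite{bm} and \cite{oswald}, and it is shown in \cite{mn}
that this map increases the seminorm of sign-changing functions when the order exceeds one.
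Since the bound is applied once per layer, we need its best constant, which appears to be new.
Our constants depend on $d$, we do not estimate the widths, and \eqref{main} does not decide whether
$B_L(\eps)\leq1$ for large $L$.

\medskip

Section~\ref{s2} collects notation and quoted results. In Section~\ref{s3} we bound the
oscillations that a network can produce, and in Section~\ref{s4} we construct networks which attain
these bounds. Approximation is treated in Section~\ref{s5} and generalization in Section~\ref{s6}.
Some values of the exponents are listed in Section~\ref{s7}.

\section{Preliminaries and notation}\label{s2}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm,
$\widehat u(\xi):=\int e^{-i\xi\cdot x}u(x)dx$, and
\[
\Delta_v^2u(x):=u(x+v)-2u(x)+u(x-v).
\]
The positive constants $c,C$ depend only on $d$, and in Section~\ref{s6} also on the bounds on the
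density. They may change from line to line, including in the definition of $M_L$.
The following convention is in force throughout.

\begin{assumption}\label{ass}
We have $L\geq3$, and one of the following holds.
\begin{enumerate}[a)]
\item $\sigma(t)=t_+$, $\ m(\eta)=1/\cos(\pi\eta)$, and $M_L=CL^3$.
\item $\sigma(t)=|t|$, $\ m(\eta)=\tan(\pi/4+\pi\eta/2)=(1+\sin(\pi\eta))/\cos(\pi\eta)$, and
$M_L=Ce^{C\sqrt L}$.
\end{enumerate}
\end{assumption}

The function $\Lambda:=\log m$ is convex and increasing on $[0,1/2)$, with $\Lambda(0)=0$.
Its derivative is $\pi\tan(\pi\eta)$ in case a) and $\pi/\cos(\pi\eta)$ in case b).
For $0\leq\eta<1/2$ and $t,\delta\in(0,1]$ we have
\begin{equation}\label{elem}
\frac1\pi\leq\Big(\frac12-\eta\Big)m(\eta)\leq1,\qquad
t^{1/2}\Phi_L(\delta)\leq\Phi_L(t\delta)\leq\Phi_L(\delta)\leq\Phi_L(1)=1.
\end{equation}

\subsubsection*{Network classes}

Let $\Nb_L$ be the closure of $\N_L$ for uniform convergence on $K$. It is symmetric and stable
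under the addition of constants. It is also convex: run two networks side by side on the inputs
$\sqrt t\,x$ and $\sqrt{1-t}\,x$, scale their biases accordingly, and combine the outputs with
the weights $\sqrt t$ and $\sqrt{1-t}$. Hence
\begin{equation}\label{convex}
B\Nb_L+B'\Nb_L\subset(B+B')\Nb_L,\qquad B,B'>0.
\end{equation}
The MaxMin activation maps pairs of coordinates $(a,b)$ to $(\max(a,b),\min(a,b))$.
In the orthonormal coordinates $(a\pm b)/\sqrt2$ it reads $(s,t)\mapsto(s,|t|)$, and on a bounded
set we have $s=|s+R|-R$ for large $R$. Therefore, as noted in \cite{anil}, MaxMin and the absolute
value define the same class of functions on $K$.

\subsubsection*{Sobolev seminorms}

Let $\mathcal P$ be the space of continuous piecewise affine functions $u:\R\to\R$ which have
finitely many pieces and are constant near $+\infty$ and near $-\infty$. For $0\leq\eta<1/2$, let
\[
[u]_\eta^2:=\frac1{2\pi}\int_\R|\xi|^{2\eta}\,|\widehat{u'}(\xi)|^2d\xi,
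\]
with associated bilinear form $[u,v]_\eta$. For vector-valued $u$ we set
$[u]^2_\eta:=\sum_i[u_i]_\eta^2$, so that $[Wu+b]_\eta\leq\|W\|\,[u]_\eta$.
We will use the following known results.

\begin{prop}\label{known}
Let $0<\eta<1/2$ and $s:=1+\eta$.
\begin{enumerate}[a)]
\item \cite[Theorem 1]{mn}. If $v,w\in\mathcal P$ are nonnegative and compactly supported, and
$vw=0$, then
\[
[v,w]_\eta=\frac{\Gamma(2s+1)\sin(\pi\eta)}{\pi}\iint\frac{v(x)w(y)}{|x-y|^{1+2s}}\,dx\,dy.
\]
\item \cite[Theorem 329]{hlp}. If $w\in L^2(0,\infty)$ and
$v(t)=\Gamma(s)^{-1}\int_0^t(t-r)^{s-1}w(r)dr$, then
\[
\int_0^\infty w(t)^2dt\geq H_s\int_0^\infty v(t)^2t^{-2s}dt,\qquad H_s:=\frac{\Gamma(s+1/2)^2}{\pi}.
\]
\item \cite[Theorem 5.14]{lv}. A log-concave probability density on $\R$ with mean $0$ and
variance $1$ is at least $2^{-8}$ on $[-1/9,1/9]$.
\end{enumerate}
\end{prop}

\section{Sobolev bounds}\label{s3}

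In this section we follow the seminorm $[\,\cdot\,]_\eta$ through the layers of \eqref{net}.

\begin{prop}\label{sharp}
Norm of the activation. For $u\in\mathcal P$ and $0\leq\eta<1/2$ we have
\[
[\sigma(u)]_\eta\leq m(\eta)\,[u]_\eta .
\]
\end{prop}

\begin{proof}
The case $\eta=0$ is clear, so let $\eta>0$ and $s:=1+\eta$. Let $\chi$ be the trapezoid function equal to
$1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For large $R$, multiplication by $\chi(\cdot/R)$ keeps $u$ in
$\mathcal P$, commutes with $\sigma$, and changes both seminorms by $O(R^{\eta-1/2})$. We may therefore
assume that $u$ has compact support.

For a bounded interval $I=(a,b)$, let
\[
r_I(x):=\frac{|x-a|\,|x-b|}{b-a},\qquad\tau(x):=\frac{x-a}{b-x}.
\]
The map $\tau$ sends $I$ onto $(0,\infty)$ and $\R\setminus[a,b]$ onto $(-\infty,0)\setminus\{-1\}$, and
\begin{equation}\label{mob}
r_I=|\tau|/\tau',\qquad|\tau(x)-\tau(y)|^2=\tau'(x)\tau'(y)|x-y|^2.
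\end{equation}
We first show that every $v\in\mathcal P$ vanishing outside $I$ satisfies
\begin{equation}\label{hardy}
[v]_\eta^2\geq H_s\int_Iv^2r_I^{-2s}dx,
\end{equation}
by a change of variable similar to the one used in \cite{ls} for orders less than one.
By contracting $v$ towards the midpoint of $I$, mollifying, and applying Fatou's lemma, it suffices
to consider $v\in C_c^\infty(I)$. For complex $z$, define $v_z\in C_c^\infty(0,\infty)$ by
$v_z(\tau(x)):=\tau'(x)^{z-1/2}v(x)$. Then
\begin{equation}\label{conf}
\int|\xi|^{2z}\,\widehat{v_z}(\xi)\widehat{v_z}(-\xi)\,d\xi=\int|\xi|^{2z}|\widehat v(\xi)|^2d\xi,
\qquad\operatorname{Re}z>-1/2.
\end{equation}
Indeed, for $-1/2<z<0$ the two sides are the same multiple of the Riesz energies of $v_z$ and $v$ with kernel
$|x-y|^{-1-2z}$, and these energies coincide by \eqref{mob}. Both sides are holomorphic in $z$, which
proves \eqref{conf}. Now $v_s$ is the fractional integral of order $s$ of the function $w$ given by
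$\widehat w=(i\xi)^s\widehat{v_s}$. This function vanishes on $(-\infty,0)$, being the fractional integral of order
$2-s$ of $v_s''$. By \eqref{conf}, Proposition~\ref{known}-b) and \eqref{mob},
\[
[v]_\eta^2=\|w\|_2^2\geq H_s\int_0^\infty v_s(t)^2t^{-2s}dt=H_s\int_Iv^2r_I^{-2s}dx,
\]
which is \eqref{hardy}.

The set $U:=\{u\neq0\}$ is a finite union of disjoint bounded open intervals. Let $r:=r_I$ on each such interval $I$.
By Proposition~\ref{known}-a), the cross terms between the components of $u_+$ are nonnegative,
and likewise for $u_-:=(-u)_+$. Hence \eqref{hardy} gives
\begin{equation}\label{hardy2}
[u_\pm]_\eta^2\geq H_s\int_Uu_\pm^2\,r^{-2s}dx.
\end{equation}
If $y$ lies in a component $I'\neq I$, then
$r(y)\leq\operatorname{dist}(y,\partial I')\leq\operatorname{dist}(y,I)\leq r_I(y)$.
For $x\in I$, the substitution $t=-\tau(y)/\tau(x)$ and \eqref{mob} therefore give
\[
\int_{U\setminus I}\frac{r(y)^{s-1/2}}{|x-y|^{1+2s}}dy\leq
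\int_{\R\setminus I}\frac{r_I(y)^{s-1/2}}{|x-y|^{1+2s}}dy
=r(x)^{-s-1/2}\int_0^\infty\frac{t^{s-1/2}}{(1+t)^{1+2s}}dt,
\]
and the last integral equals $\pi H_s/\Gamma(2s+1)$. By the Cauchy--Schwarz inequality with the weights
$(r(y)/r(x))^{\pm(s-1/2)}$, we obtain
\[
\iint\frac{u_+(x)u_-(y)}{|x-y|^{1+2s}}dx\,dy\leq\frac{\pi H_s}{\Gamma(2s+1)}
\Big(\int_Uu_+^2r^{-2s}\Big)^{1/2}\Big(\int_Uu_-^2r^{-2s}\Big)^{1/2}.
\]
Together with Proposition~\ref{known}-a) and \eqref{hardy2}, this shows that
\[
0\leq[u_+,u_-]_\eta\leq S\,[u_+]_\eta[u_-]_\eta,\qquad S:=\sin(\pi\eta).
\]
$a)$ For the ReLU, we get
$[u]_\eta^2\geq[u_+]_\eta^2+[u_-]_\eta^2-2S[u_+]_\eta[u_-]_\eta\geq(1-S^2)[u_+]_\eta^2$.

\noindent
$b)$ With $N:=[u_+]_\eta^2+[u_-]_\eta^2$, we get $[\,|u|\,]_\eta^2\leq(1+S)N$ and $[u]_\eta^2\geq(1-S)N$,
and we conclude from $(1+S)/(1-S)=m(\eta)^2$.
\end{proof}

To obtain the exact power $L-3$ in \eqref{Phi}, we treat the last two hidden layers by the next estimate.
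Its proof is close to the spline and $p$-variation arguments of \cite{oswald} and \cite{bls}.

\begin{prop}\label{second}
Second differences. Let $u\in\mathcal P$ and $h>0$.
\begin{enumerate}[a)]
\item For $1\leq p<\infty$ we have
$\displaystyle\|\Delta_h^2\sigma(u)\|_p\leq13\sum_{i\geq0}2^{-i(1+1/p)}\|\Delta^2_{2^ih}u\|_p$.
\item For $0\leq\eta<1/2$ we have $\|\Delta_h^2\sigma(u)\|_2\leq Cm(\eta)^{1/2}h^{1+\eta}[u]_\eta$.
\end{enumerate}
\end{prop}

\begin{proof}
$a)$ Since $|u|=2u_+-u$, it suffices to treat $u_+$ with the constant $6$. Fix $t\in\R$, and for $n\in\Z$ let
\[
u_n:=u(t+nh),\qquad a_n:=u_{n+1}-u_n,\qquad b_n:=(u_{n+1})_+-(u_n)_+.
\]
The sequence $a$ has finite support. Let $V(a)$ be the supremum of
$(\sum_k|a_{n_k}-a_{n_{k-1}}|^p)^{1/p}$ over all finite increasing sequences $(n_k)$. This is a seminorm.

Call $n$ a crossing if exactly one of $u_n,u_{n+1}$ is positive. Let $c_n:=|a_n|$ at crossings and $c_n:=0$
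elsewhere. The signs of $a_n$ alternate along the crossings, and $a_n=0$ far to the left, so that
$\|c\|_{\ell^p}\leq V(a)$. Moreover $|b_k-\one_{\{u_n>0\}}a_k|\leq c_k$ for $k\in\{n-1,n\}$. Hence
$|b_n-b_{n-1}|\leq|a_n-a_{n-1}|+c_n+c_{n-1}$, which gives
\begin{equation}\label{pvar}
\Big(\sum_n|\Delta_h^2u_+(t+nh)|^p\Big)^{1/p}\leq3V(a).
\end{equation}
Let $a^{(i)}$ be obtained by averaging $a$ over the blocks $[2^ik,2^i(k+1))$, $k\in\Z$. On the two halves of a block
of length $2^{i+1}$ with midpoint $n$, the sequence $a^{(i)}-a^{(i+1)}$ takes the values
$\mp2^{-i-1}\Delta^2_{2^ih}u(t+nh)$. For a sequence which is constant on blocks, $V$ is at most twice the $\ell^p$
norm of the block values. Thus, for every $N\geq1$,
\[
V(a)\leq2\sum_{i<N}2^{-i}\Big(\sum_{n\in2^i\Z}|\Delta^2_{2^ih}u(t+nh)|^p\Big)^{1/p}+2^{1-N}\|u'\|_1.
\]
Take $L^p$ norms for $t$ uniformly distributed on $[0,2^Nh]$. The left side of \eqref{pvar} has norm
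$h^{-1/p}\|\Delta_h^2u_+\|_p$, and the $i$-th $\ell^p$ sum above has norm $(2^ih)^{-1/p}\|\Delta_{2^ih}^2u\|_p$.
We conclude by letting $N\to\infty$.

\noindent
$b)$ Let $s:=1+\eta$. By part a) and the Cauchy--Schwarz inequality,
\[
\|\Delta_h^2\sigma(u)\|_2^2\leq Ch^{2s}\Big(\sum_{i\geq0}4^{-i(1/2-\eta)}\Big)
\sum_{i\geq0}(2^ih)^{-2s}\|\Delta^2_{2^ih}u\|_2^2.
\]
The first sum is at most $Cm(\eta)$ by \eqref{elem}. The second one is at most $C[u]_\eta^2$ by Plancherel's
identity, because $\sum_i|2^ih\xi|^{-2s}\sin^4(2^{i-1}h\xi)\leq C$ uniformly in $\xi\neq0$ and $s\in[1,3/2]$.
\end{proof}

Given a network \eqref{net} and $v\in\R^d$, let
\[
\Omega_v:=\sum_{j=1}^{L-2}|\Delta_v^2y_j|,\qquad
\Omega_v':=\sum_i|W_{L,i}|\,|\Delta_v^2y_{L-1,i}|,
\]
where $W_{L,i}$ are the entries of the row vector $W_L$. Note that $|\Delta_v^2f|\leq\Omega_v'$.

\begin{prop}\label{reg}
Network regularity. Let $f\in\N_L$ and $0<h=|v|\leq1$. On every segment $\Sigma$ parallel to $v$ of length at most
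$4\sqrt d$, we have
\[
\|\Omega_v\|_{L^{4/3}(\Sigma)}\leq CL\,h\,\Phi_L(h),\qquad
\|\Omega_v'\|_{L^{4/3}(\Sigma)}\leq C\,h\,\Phi_L(h).
\]
\end{prop}

\begin{proof}
Let $x_0$ be the midpoint of $\Sigma$, $e:=v/h$ and $R:=2\sqrt d+1$. We compose all neurons with
$t\mapsto x_0+\max(-R,\min(t,R))e$. They then belong to $\mathcal P$, and their second differences of step $h$ on
$\Sigma$ are unchanged. Fix $\eta\in[0,1/2)$, and write $m=m(\eta)$ and $s=1+\eta$.

The derivative of $y_{1,i}$ is $(W_1e)_i$ times a step function which is bounded by $1$, is supported in $[-R,R]$ and
has at most three jumps. Hence $|\widehat{y_1'}(\xi)|\leq C\min(1,|\xi|^{-1})$, and therefore
\[
[y_1]_\eta\leq Cm^{1/2},\qquad\|\Delta_r^2y_1\|_2\leq C\min(r^{3/2},r^{1/2})\leq Cr^s,\quad r>0.
\]
By Proposition~\ref{sharp}, applied to each neuron, we have $[z_j]_\eta\leq Cm^{j-3/2}$ for $j\geq2$, with $C$ independent
of $j$. Proposition~\ref{second}-b) then gives
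\begin{equation}\label{hidden}
\|\Delta_r^2z_{j+1}\|_2\leq\|\Delta_r^2y_j\|_2\leq Cm^{j-1}r^s\leq Cm^{L-3}r^s,\qquad1\leq j\leq L-2,\quad r>0.
\end{equation}
It follows that $\|\Omega_v\|_{L^{4/3}(\Sigma)}\leq CLm^{L-3}h^s$. Next, we claim that
\[
\sum_i|W_{L,i}|\,\|\Delta_r^2z_{L-1,i}\|_{4/3}\leq Cm^{L-3}r^s,\qquad r>0.
\]
For $r\leq1$ this follows from \eqref{hidden} and $|W_L|\leq1$, as the functions involved are supported in $[-R-1,R+1]$.
For $r>1$ it follows from $\|\Delta_r^2z_{L-1,i}\|_{4/3}\leq2r\|z_{L-1,i}'\|_{4/3}\leq Cr\|z_{L-1,i}'\|_2$ and
$|z_{L-1}'|\leq\one_{[-R,R]}$. Proposition~\ref{second}-a) with $p=4/3$ now yields
\[
\|\Omega_v'\|_{L^{4/3}(\Sigma)}\leq Cm^{L-3}\sum_{k\geq0}2^{-7k/4}(2^kh)^s\leq Cm^{L-3}h^s.
\]
The constants do not depend on $\eta$, and we take the infimum over $\eta$.
\end{proof}

\section{Frequency transfer}\label{s4}

We now construct networks in which each hidden layer consists of the translates of a single profile.
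The weights act as Fourier multipliers of modulus at most one, and the activation moves energy to higher frequencies.
Let $\ell:=L-2$ and $J\phi(t):=\int_0^t\phi(r)dr$. We say that $\alpha>0$ is \emph{attainable at scale}
$\delta\in(0,1]$ if there are real functions $\phi_1,\ldots,\phi_\ell,\psi_1,\ldots,\psi_{\ell-1}\in L^2(\R)$ such
that, for almost every $\xi$,
\begin{gather}
\|\phi_1\|_2\leq1,\qquad|\xi\,\widehat\phi_1(\xi)|\leq1,\label{c1}\\
|\widehat\psi_j(\xi)|\leq|\widehat\phi_j(\xi)|,\qquad J\phi_{j+1}=\sigma(J\psi_j),\qquad1\leq j<\ell,\label{c2}\\
|\widehat\phi_\ell(\xi)|\geq\frac{\alpha\,\delta^{1/2}}{1+\delta|\xi|}.\label{c3}
\end{gather}
We denote by $\mathcal S_\delta$ the set of smooth $g:\R^d\to\R$ such that
$\|\partial^\gamma g\|_\infty\leq\delta^{-|\gamma|}$ for all multi-indices of order $0\leq|\gamma|\leq d+1$.

\begin{prop}\label{transfer}
If $\alpha$ is attainable at scale $\delta$, then $c\,\alpha\,\delta\,\mathcal S_\delta\subset\Nb_L$.
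\end{prop}

\begin{proof}
\emph{Infinite layers.} Let $\mathcal F_j$ be the class of maps from $K$ to a real Hilbert space which are uniform
limits of maps $Ty_j+b$, where $T$ is a linear contraction and $y_j$ is the $j$-th layer of a finite network with
weights of norm at most one. This class is stable under affine contractions, and the real-valued elements of
$\mathcal F_{L-1}$ form $\Nb_L$. If $F\in\mathcal F_j$ takes values in $L^2(\mu)$ for a sigma-finite measure $\mu$, and $b$ is
any measurable real function, then
\begin{equation}\label{layer}
\sigma(F+b)-\sigma(b)\in\mathcal F_{j+1}.
\end{equation}
Indeed, let $\eps>0$. Since $F(K)$ is compact, there are a set $E$ of finite measure on which $b$ is bounded, and a
finite partition $(E_i)$ of $E$, such that the orthogonal projection $P$ on the span of the $\one_{E_i}$ satisfies
$\sup_K\|F-PF\|\leq\eps$ and $\|b\one_E-\tilde b\|\leq\eps$, where $\tilde b:=P(b\one_E)$. The map in \eqref{layer} is
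then within $3\eps$ of $\sigma(PF+\tilde b)-\sigma(\tilde b)$. By positive homogeneity, $\sigma$ acts coordinatewise in
the orthonormal basis $\mu(E_i)^{-1/2}\one_{E_i}$, which proves \eqref{layer}.

\medskip

\emph{The first $\ell$ layers.} Equip the sphere $S^{d-1}$ with its uniform probability measure. For
$\phi\in L^2(\R)$, define $F_\phi:K\to L^2(S^{d-1}\times\R)$ by
\[
F_\phi(x)(\omega,\theta):=J\phi(\theta+\omega\cdot x)-J\phi(\theta).
\]
Its Fourier transform in $\theta$ is $\widehat\phi(\xi)\,e_\xi(\omega\cdot x)$, where $e_\xi(t):=(e^{i\xi t}-1)/(i\xi)$.

Let $R:=\sqrt d$, and equip $[-R,R]$ with Lebesgue measure plus a unit mass at $-R$. The map
$x\mapsto c\,((\omega\cdot x-r)_+)_{\omega,r}$, with values in $L^2(S^{d-1}\times[-R,R])$, belongs to $\mathcal F_1$.
This follows from \eqref{layer}, using in case b) the identity $2(t-r)_+=|t-r|+|t+R|-R-r$ for $|t|\leq R$.
By Taylor's formula,
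\[
e_\xi(t)=e_\xi(-R)+e^{-i\xi R}(t+R)_++i\xi\int_{-R}^Re^{i\xi r}(t-r)_+dr,\qquad|t|\leq R.
\]
Thus, by \eqref{c1} and Plancherel's identity, $F_{\phi_1}$ is the image of the above map under an affine map whose
linear part has norm at most $C$. Hence $c_0F_{\phi_1}\in\mathcal F_1$ for some $c_0=c_0(d)>0$.

Suppose that $c_0F_{\phi_j}\in\mathcal F_j$. The Fourier multiplier $\widehat\psi_j/\widehat\phi_j$, with $0/0:=0$, is a
contraction which preserves real functions, so that $c_0F_{\psi_j}\in\mathcal F_j$. By \eqref{c2} and \eqref{layer} with
$b(\omega,\theta)=c_0J\psi_j(\theta)$, we get $c_0F_{\phi_{j+1}}\in\mathcal F_{j+1}$. Therefore
$c_0F_{\phi_\ell}\in\mathcal F_\ell$.

\medskip

\emph{Extraction of bumps.} As in ridgelet analysis \cite{candes}, we write Fourier inversion in polar coordinates.
For real $u\in C_c^\infty(\R^d)$,
\[
u(x)-u(0)=c\int_{S^{d-1}}\int_\R i\xi\,|\xi|^{d-1}\,\widehat u(\xi\omega)\,e_\xi(\omega\cdot x)\,d\xi\,d\omega .
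\]
By Plancherel's identity this equals $\langle a_u,F_{\phi_\ell}(x)\rangle$, where $a_u$ is real and linear in $u$, and
by \eqref{c3},
\begin{equation}\label{read}
\|a_u\|^2=C\int_{\R^d}\frac{|\zeta|^{d+1}|\widehat u(\zeta)|^2}{|\widehat\phi_\ell(|\zeta|)|^2}d\zeta
\leq\frac{C}{\alpha^2\delta^{d+2}}\int_{\R^d}(1+\delta|\zeta|)^{d+3}|\widehat u(\zeta)|^2d\zeta.
\end{equation}
Let $g\in\mathcal S_\delta$, and fix a nonnegative $\chi\in C_c^\infty((-1,1)^d)$ whose integer translates sum to $1$. The
functions $u_k(x):=(1+g(x))\chi(x/\delta-k)$, $k\in\Z^d$, are nonnegative. Let $A$ be the set of indices $k$ in one
class modulo $2\Z^d$ for which $u_k$ does not vanish identically on $K$. The $u_k$, $k\in A$, have disjoint supports of volume at most
$C\delta^d$, and $\|\partial^\gamma u_k\|_\infty\leq C\delta^{-|\gamma|}$ for $|\gamma|\leq d+1$. As $d+3\leq2(d+1)$,
\eqref{read} gives
\[
\Big\|\sum_{k\in A}t_ka_{u_k}\Big\|\leq\frac{C|t|}{\alpha\delta},\qquad t\in\R^A.
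\]
Taking adjoints, we obtain $c\alpha\delta\,(u_k)_{k\in A}\in\mathcal F_\ell$.

\medskip

\emph{The last hidden layer.} We use random signs, as is done in the lower bounds of \cite{vss}. The map
$t\mapsto\sum_k\epsilon_kt_k$ is an isometry from $\R^A$ to $L^2(\{-1,1\}^A)$, and the expectation is a contraction
on the latter space. Since the $u_k$ are nonnegative with disjoint supports,
\[
\E\Big[\sigma\Big(\sum_{k\in A}\epsilon_ku_k\Big)\Big]=\frac{\sigma(1)+\sigma(-1)}2\sum_{k\in A}u_k.
\]
By \eqref{layer} we get $c\alpha\delta\sum_{k\in A}u_k\in\Nb_L$. We conclude by summing over the $2^d$ classes
with \eqref{convex}, and subtracting a constant.
\end{proof}

\begin{prop}\label{profiles}
Attainable amplitudes. Let $0<\delta\leq1$.
\begin{enumerate}[a)]
\item If $\sigma(t)=t_+$, then $cL^{-2}\Phi_L(\delta)$ is attainable at scale $\delta$.
\item If $\sigma(t)=|t|$, then $cL^{-C}e^{-CL/w}\Phi_L(e^{-w/2}\delta)$ is attainable at scale $\delta$ for every $w\in[1,L]$.
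\end{enumerate}
\end{prop}

\begin{proof}
In both cases we construct profiles which satisfy \eqref{c1} with the bound $C\sqrt L$ in place of $1$. As \eqref{c2}
is homogeneous, we then divide all profiles by $C\sqrt L$. Let $r_\delta:=\log(1/\delta)$.

\medskip\noindent
$a)$ We use a factorization of Wiener--Hopf type. Let $\tau:=1/(2\ell)$, and let
\[
p(t):=\frac{e^{-\tau t}}{\sqrt{\pi t}}=\frac1\pi\int_\tau^\infty\frac{e^{-\lambda t}}{\sqrt{\lambda-\tau}}d\lambda,\qquad t>0,
\]
with $p(t):=0$ for $t\leq0$. Its Laplace transform is $P(z)=(z+\tau)^{-1/2}$. Define measures $\nu_j$ on $(\tau,\infty)$ by
letting $\nu_0$ be the unit mass at $1$, and
\begin{equation}\label{walk}
\nu_{j+1}(d\lambda):=\sqrt{\frac{\lambda-\tau}{\lambda+\tau}}
\Big(\int\frac{\sqrt{\lambda\mu}}{\pi(\lambda+\mu)}\nu_j(d\mu)\Big)\frac{d\lambda}{\lambda}.
\end{equation}
In the variable $\log\lambda$, this describes a killed random walk. Before killing, the walk $(Y_j)_{j\geq0}$ starts
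from $0$ and its steps have density $1/(2\pi\cosh(v/2))$, with moment generating function $1/\cos(\pi\eta)=m(\eta)$.
In particular, each $\nu_j$ has mass at most $1$. Let
\[
q_j(t):=\one_{\{t>0\}}\int\sqrt{\lambda(\lambda+\tau)}\,e^{-\lambda t}\nu_j(d\lambda),\qquad
\phi_j:=p*q_j,\qquad\psi_j:=p*\check q_j,
\]
where $\check q(t):=q(-t)$. These functions are nonnegative and integrable, and $|\widehat\psi_j|=|\widehat\phi_j|$.

For $q(t)=e^{-\mu t}\one_{\{t>0\}}$, the Laplace transform of $(p*\check q)\one_{(0,\infty)}$ at $z>0$ is
\[
\frac{P(z)-P(\mu)}{\mu-z}=\frac{P(z)}{\sqrt{\mu+\tau}\,(\sqrt{z+\tau}+\sqrt{\mu+\tau})}
=\frac{P(z)}{\pi\sqrt{\mu+\tau}}\int_\tau^\infty\frac{\sqrt{\lambda-\tau}}{(\lambda+\mu)(\lambda+z)}d\lambda.
\]
Integrating against $\sqrt{\mu(\mu+\tau)}\,\nu_j(d\mu)$ and using \eqref{walk}, we find that
$\psi_j\one_{(0,\infty)}=\phi_{j+1}$. Since $\psi_j\geq0$, this means that $J\phi_{j+1}=(J\psi_j)_+$, so \eqref{c2} holds.
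The same computation gives
\[
\widehat\phi_1(\xi)=\frac1{\sqrt{i\xi+\tau}\,(\sqrt{i\xi+\tau}+\sqrt{1+\tau})}.
\]
Hence $|\widehat\phi_1(\xi)|\leq\min(\tau^{-1/2},|\xi|^{-1})$, and $\|\phi_j\|_2\leq\|\phi_1\|_2\leq C\sqrt L$ for $j\geq1$.

For $t>0$, the function $\phi_\ell(t)=\int_0^\infty p(t+r)q_{\ell-1}(r)dr$ is a positive mixture of decaying exponentials.
Its Laplace transform therefore has the form $S(z)=\int(\lambda+z)^{-1}\varpi(d\lambda)$ with $\varpi\geq0$. Considering real
and imaginary parts, we get
\[
|\widehat\phi_\ell(\xi)|=|S(i\xi)|\geq\frac1{\sqrt2}\int\frac{\varpi(d\lambda)}{\lambda+|\xi|}
\geq\frac{S(1/\delta)}{\sqrt2\,(1+\delta|\xi|)}.
\]
Moreover, since $\phi_\ell=p*q_\ell$,
\[
S(1/\delta)=P(1/\delta)\int\frac{\sqrt{\lambda(\lambda+\tau)}}{\lambda+1/\delta}\nu_\ell(d\lambda)
\geq c\,\delta^{1/2}\,\nu_\ell((1/\delta,\infty)).
\]
The first factor in \eqref{walk} is at least $1-\tau$ for $\lambda\geq1$, and $(1-\tau)^\ell\geq1/2$. In addition, any sequence of steps
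with positive sum has a cyclic shift whose partial sums are all nonnegative, as in \cite{spitzer}. Hence
\[
\nu_\ell((1/\delta,\infty))\geq\tfrac12\,\Prob(Y_1\geq0,\ldots,Y_\ell\geq0,\ Y_\ell>r_\delta)
\geq\frac1{2\ell}\,\Prob(Y_\ell>r_\delta).
\]
It remains to show that $\Prob(Y_\ell>r_\delta)\geq c\,\ell^{-1/2}\Phi_L(\delta)$. We have
$\Prob(Y_1>t)\geq ce^{-t/2}$ for $t\geq0$, which settles the case $\ell=1$. Otherwise let $k:=\ell-1=L-3$, and choose
$\eta\in[0,1/2)$ such that $k\Lambda'(\eta)=r_\delta$. Under the tilted measure
$d\widetilde\Prob:=e^{\eta Y_k}m(\eta)^{-k}d\Prob$, the variable $Y_k$ has mean $r_\delta$ and standard deviation
$\pi\sqrt k\,m(\eta)$. Its density is a convolution of log-concave densities, hence is log-concave. Conditioning on $Y_k$, we get
\begin{align*}
\Prob(Y_\ell>r_\delta)&\geq c\,\delta^\eta m(\eta)^k\,
\widetilde\E\big[e^{-(1/2-\eta)(r_\delta-Y_k)}\one_{\{Y_k\leq r_\delta\}}\big]\\
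&\geq c\,\Phi_L(\delta)\,\widetilde\Prob\big(0\leq r_\delta-Y_k\leq\pi m(\eta)/9\big)\geq c\,k^{-1/2}\Phi_L(\delta),
\end{align*}
by \eqref{elem} and Proposition~\ref{known}-c).

\medskip\noindent
$b)$ Let $A(\xi)=e^{-V(\log\xi)}$ belong to $L^2(0,\infty)$, where $V$ is $C^1$ and $1/4\leq V'\leq1$. Let $\psi$ be the even
function with $\widehat\psi(\xi)=A(|\xi|)$. Since $A(\xi)/\xi$ is decreasing, the odd function
\[
J\psi(t)=\frac1\pi\int_0^\infty\frac{A(\xi)}{\xi}\sin(\xi t)\,d\xi
\]
is nonnegative for $t>0$. Hence $|J\psi|=J\phi$, where $\phi(t):=\operatorname{sign}(t)\psi(t)$. Up to a factor of modulus one,
$\widehat\phi$ is the Hilbert transform of $\widehat\psi$. An integration by parts gives, for $\xi=e^r$,
\begin{equation}\label{bode}
|\widehat\phi(\pm\xi)|=\frac1\pi\int_0^\infty(-A'(\zeta))\log\Big|\frac{\xi+\zeta}{\xi-\zeta}\Big|d\zeta
=\int_\R V'(r-v)\,e^{-V(r-v)}k(v)\,dv,
\end{equation}
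where
\[
k(v):=\frac1\pi\log\coth\frac{|v|}2=\frac2\pi\sum_{n\geq1\text{ odd}}\frac{e^{-n|v|}}n
\]
is the kernel of the gain--phase relation of \cite{bode}. By the partial fraction expansion of the tangent,
\begin{equation}\label{mgf}
\beta\int_\R e^{\beta v}k(v)dv=\tan\frac{\pi\beta}2=m(\eta),\qquad\beta=\frac12+\eta\in(0,1),
\end{equation}
where $m$ and $\Lambda$ are extended to negative $\eta$ by the same formulas.

We now construct subsolutions of the iteration \eqref{bode}. Let $\eta_*:=1/(100L)$, and for $0\leq j\leq L-3$ let
\[
G_j(\eta):=j\Lambda(\eta)+w\Big(\eta^2-\frac\eta2\Big),\qquad
V_j(r):=\frac r2+\sup_{-\eta_*\leq\eta<1/2}\big(\eta r-G_j(\eta)\big),
\]
and $A_j(\xi):=e^{-V_j(\log\xi)}$. From $\Lambda''(\eta)=\pi^2\sin(\pi\eta)/\cos^2(\pi\eta)$ we get $j\Lambda''\geq-1$, hence
$G_j''\geq w$, on $[-\eta_*,1/2)$. Distinguishing $\eta\leq1/4$ from $\eta>1/4$, we also get
$G_j''(\eta)\geq\min(j,w)/(16(1/2-\eta)^2)$. Therefore $V_j$ is convex and $C^1$, with
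\[
V_j'(r)=\tfrac12+\eta_j(r)\in[1/4,1],
\]
where $\eta_j(r)$ is the maximizer. It can equal $1/2$ only if $j=0$. As $\eta_j'$ is either $0$ or $1/G_j''(\eta_j)$,
\begin{equation}\label{slow}
\frac1{1-V_j'}\ \text{ is $\epsilon_j$-Lipschitz for $j\geq1$, where }\ \epsilon_j:=\frac{16}{\min(j,w)}.
\end{equation}
We claim that, for $0\leq j<L-3$ and $r\in\R$,
\begin{equation}\label{step}
\int_\R V_j'(r-v)\,e^{-V_j(r-v)}k(v)\,dv\geq\vartheta_j\,e^{-V_{j+1}(r)},\qquad
\vartheta_j:=\exp\Big(-\frac C{j+1}-\frac Cw\Big).
\end{equation}
Fix $r$, and let $\eta:=\eta_{j+1}(r)$, $\beta:=1/2+\eta$, $\kappa:=1-\beta$ and $r_0:=r-\Lambda'(\eta)$. The first-order
condition for $\eta$ shows that $\eta_j(r_0)=\eta$, including in the boundary case $\eta=-\eta_*$. Thus
\[
R(y):=V_j(r_0+y)-V_j(r_0)-\beta y
\]
is convex, with $R(0)=R'(0)=0$ and $R'\leq\kappa$. Setting $Y:=\Lambda'(\eta)-v$, we have
$V_j(r-v)=V_{j+1}(r)+\Lambda(\eta)-\beta v+R(Y)$. By \eqref{mgf}, the left side of \eqref{step} is therefore
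\[
e^{-V_{j+1}(r)}\,\E[Z],\qquad Z:=\big(1+R'(Y)/\beta\big)e^{-R(Y)}\geq0,
\]
where $v$ has the probability density $\beta e^{\beta v}k(v)/m(\eta)$. Both $m(\eta)$ and $\Lambda'(\eta)$ lie between
$c/\kappa$ and $C/\kappa$. Hence this density is at least $c\kappa e^{-\kappa v}$ for $v>0$, and $\E[Y^2]\leq C/\kappa^2$.

The event $\{0\leq v\leq\Lambda'(\eta)\}$ has probability at least $c$, and on it $R'(Y)\geq0$ and $R(Y)\leq\kappa Y\leq C$.
Thus $\E[Z]\geq c$. Suppose next that $j\geq1$ and $\epsilon_j\leq1$. For $|y|\leq1/(2\epsilon_j\kappa)$, \eqref{slow} gives
$|R'(y)|\leq2\epsilon_j\kappa^2|y|$, and so $R(y)\leq\epsilon_j\kappa^2y^2$. Consequently
\[
Z\geq1-8\epsilon_j\kappa^2|Y|-4\epsilon_j\kappa^2Y^2.
\]
This also holds for $|Y|>1/(2\epsilon_j\kappa)$, where the right side is negative. Hence $\E[Z]\geq1-C\epsilon_j$.
The two lower bounds on $\E[Z]$ prove \eqref{step}.

Letting $\eta\to1/2$ and $\eta=-\eta_*$ in the definition of $V_0$, we get $A_0(\xi)\leq\min(\xi^{-1},2\xi^{\eta_*-1/2})$.
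Thus the even function $\phi_1$ with $\widehat\phi_1(\xi)=A_0(|\xi|)$ satisfies $|\xi\widehat\phi_1(\xi)|\leq1$ and
$\|\phi_1\|_2\leq C\sqrt L$. For $1\leq j<\ell$, let
\[
\widehat\psi_j(\xi):=\Big(\prod_{i=0}^{j-2}\vartheta_i\Big)A_{j-1}(|\xi|),\qquad\phi_{j+1}(t):=\operatorname{sign}(t)\psi_j(t).
\]
By induction, \eqref{bode} and \eqref{step} show that these functions belong to $L^2(\R)$ and satisfy \eqref{c2}, and that
\[
|\widehat\phi_\ell(\xi)|\geq cL^{-C}e^{-CL/w}A_{L-3}(|\xi|)\geq cL^{-C}e^{-CL/w}\,\frac{A_{L-3}(1/\delta)}{1+\delta|\xi|},
\]
where we used $0\leq V_{L-3}'\leq1$. Finally,
\[
A_{L-3}(1/\delta)=\delta^{1/2}\inf_{-\eta_*\leq\eta<1/2}e^{G_{L-3}(\eta)-\eta r_\delta}\geq e^{-1}\delta^{1/2}\,\Phi_L(e^{-w/2}\delta),
\]
because the exponent is at least $-1$ for $\eta\leq0$, and at least $(L-3)\Lambda(\eta)-\eta(r_\delta+w/2)$ for $\eta\geq0$.
\end{proof}

Taking $w=\sqrt L$ in case b) and using \eqref{elem}, Propositions~\ref{transfer} and~\ref{profiles} give in both cases
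\begin{equation}\label{incl}
\frac{L}{M_L}\,\delta\,\Phi_L(\delta)\,\mathcal S_\delta\subset\Nb_L,\qquad0<\delta\leq1.
\end{equation}

\section{Lipschitz approximation}\label{s5}

We now combine Proposition~\ref{reg} with \eqref{incl}.

\begin{prop}\label{approx}
Depth--norm trade-off. For all $d\geq1$, $L\geq3$ and $0<\eps\leq1/160$, we have
\[
\frac{c}{\Phi_L(\eps)}\leq B_L(\eps)\leq\frac{M_L}{\Phi_L(\eps)}.
\]
\end{prop}

\begin{proof}
Let $\Sigma:=[1/4,3/4]\times\{0\}^{d-1}$, and let $\Delta_h^2$ act on the first variable. By Proposition~\ref{reg},
\begin{equation}\label{axis}
\|\Delta_h^2f\|_{L^1(\Sigma)}\leq CB\,h\,\Phi_L(h),\qquad f\in B\Nb_L,\quad0<h\leq1/4.
\end{equation}
Take $h:=40\eps$ and $g(x):=(h/\pi)\cos(\pi x_1/h)$. This function is $1$-Lipschitz and $\Delta_h^2g=-4g$, so that
$\|\Delta_h^2g\|_{L^1(\Sigma)}\geq h/5$. If $f\in B\N_L$ is within $2\eps$ of $g$ on $K$, then
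$h/5\leq4\eps+CBh\Phi_L(h)$. By \eqref{elem}, this gives $B\geq c/\Phi_L(\eps)$.

Conversely, let $g$ be $1$-Lipschitz on $K$. After subtracting a constant, we extend it to a $1$-Lipschitz function on
$\R^d$ bounded by $\sqrt d$. Let $g_k$ be its convolution with a standard mollifier of radius $2^{-k}$, and let $g_{-1}:=0$.
Then $\|g-g_k\|_\infty\leq2^{-k}$ and $g_k-g_{k-1}\in C2^{-k}\mathcal S_{2^{-k}}$ for $k\geq0$. Choose $N$ such that
$\eps/2<2^{-N}\leq\eps$. By \eqref{convex} and \eqref{incl},
\begin{equation}\label{scales}
B_L(\eps)\leq\frac{CM_L}{L}\sum_{k=0}^N\frac1{\Phi_L(2^{-k})}.
\end{equation}
The terms of this sum are nondecreasing. When $k\log2\geq(L-3)\Lambda'(1/4)$, the infimum defining $\Phi_L(2^{-k})$ can be
restricted to $\eta\geq1/4$, so that $\Phi_L(2^{-k-1})\leq2^{-1/4}\Phi_L(2^{-k})$. Hence the sum is at most
$CL/\Phi_L(2^{-N})\leq CL/\Phi_L(\eps)$.
\end{proof}

As a consequence, the constant in Proposition~\ref{sharp} is optimal. If it could be replaced by $m'<m(\eta)$ for some
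$\eta>0$, the right side of \eqref{axis} could be replaced by $C_\eta Bh^{1+\eta}(m')^L$. This would give
$B_L(\eps)\geq c_\eta\eps^{-\eta}(m')^{-L}$, which contradicts the upper bound for $\log(1/\eps)=(L-3)\Lambda'(\eta)$ and large $L$.

\begin{corollary}\label{hier}
Fixed depth. Let $L\geq3$ be fixed.
\begin{enumerate}[a)]
\item For both activations, $B_L(\eps)\asymp\eps^{-1/2}(\log(1/\eps))^{3-L}$, with constants depending on $d$ and $L$.
\item Some function in the ReLU class $\Nb_{L+1}$ belongs to $B\Nb_L$ for no $B<\infty$, for either activation.
\end{enumerate}
\end{corollary}

\begin{proof}
$a)$ By \eqref{elem}, $\Phi_L(\delta)$ is comparable to $\delta^{1/2}\inf_{0<\kappa\leq1/2}\delta^{-\kappa}\kappa^{3-L}$,
hence to $\delta^{1/2}(\log(e/\delta))^{L-3}$.

\noindent
$b)$ Let $N_j:=2^{j^3}$. By \eqref{incl} at depth $L+1$ and \eqref{convex}, the function
\[
g(x):=\sum_{j\geq1}a_j\cos(2\pi N_jx_1),\qquad a_j:=c_L\,j^{-2}N_j^{-3/2}(\log N_j)^{L-2},
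\]
belongs to $\Nb_{L+1}$ if $c_L>0$ is small enough. The cosines are orthogonal on $\Sigma$ and are eigenfunctions of $\Delta_h^2$.
Taking $h=1/(2N_j)$ and integrating against $\cos(2\pi N_jx_1)$, we get $\|\Delta_h^2g\|_{L^1(\Sigma)}\geq a_j$. If $g\in B\Nb_L$,
then \eqref{axis} bounds $j^{-2}\log N_j=j\log2$ independently of $j$, which is impossible.
\end{proof}

\begin{corollary}\label{logdepth}
Logarithmic depth. Suppose that $\eps\to0$ and $L/\log(1/\eps)\to\lambda\in(0,\infty)$. Then
$B_L(\eps)=\eps^{-\gamma(\lambda)+o(1)}$, where $\gamma$ is given as follows.
\begin{enumerate}[a)]
\item For ReLU networks and every $\lambda>0$,
\[
\gamma(\lambda)=\frac1\pi\arctan\frac1{\pi\lambda}-\frac\lambda2\log\Big(1+\frac1{\pi^2\lambda^2}\Big)>0.
\]
\item For MaxMin networks and $\lambda<1/\pi$,
\[
\gamma(\lambda)=\frac1\pi\arccos(\pi\lambda)-\lambda\operatorname{arcosh}\frac1{\pi\lambda}>0,
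\]
while $\gamma(\lambda)=0$ for $\lambda\geq1/\pi$. If $\lambda>1/\pi$, then $B_L(\eps)=O\big((\log(1/\eps))^C\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
As $M_L=\eps^{-o(1)}$, Proposition~\ref{approx} gives $\gamma(\lambda)=\sup_{0\leq\eta<1/2}(\eta-\lambda\Lambda(\eta))$.

\noindent
$a)$ The supremum is attained at $\tan(\pi\eta)=1/(\pi\lambda)$.

\noindent
$b)$ The supremum is attained at $\cos(\pi\eta)=\min(1,\pi\lambda)$. If $\lambda>1/\pi$, fix $t\in(0,1]$ such that
$\pi-t/2>1/\lambda$, and take $w=tL$ in Proposition~\ref{profiles}-b). Since $\Lambda(\eta)\geq\pi\eta$, for small $\eps$ we have
$\Phi_L(e^{-w/2}\delta)=1$ for all $\delta\in[\eps/2,1]$. Thus $c_\lambda L^{-C}$ is attainable at each of the $N+1$ scales
used in \eqref{scales}, and $B_L(\eps)\leq C_\lambda(N+1)L^C$.
\end{proof}

\begin{corollary}\label{critic}
Wasserstein critics. Let $\mu\neq\nu$ be probability measures on $K$, and let $W:=\mathcal W_1(\mu,\nu)$. Then
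\[
M_L^{-1}\,W\,\Phi_L\big(W/\sqrt d\big)\leq D_L(\mu,\nu)\leq W.
\]
\end{corollary}

\begin{proof}
By Kantorovich--Rubinstein duality, $W$ is the supremum of $\int g\,d(\mu-\nu)$ over $1$-Lipschitz $g$. This gives the
upper bound, as well as $W\leq B_L(\eps)D_L(\mu,\nu)+2\eps$. We take $\eps=W/(160\sqrt d)$ and apply
Proposition~\ref{approx} and \eqref{elem}.
\end{proof}

\section{Generalization error}\label{s6}

Sample points can fall where a network is least regular, so we need to pass from the integral bounds of
Proposition~\ref{reg} to uniform bounds on small cubes. The next proposition does this at the cost of a factor linear in $L$.
Let $\mathcal Q_k$ be the partition of $K$ into cubes of side $2^{-k}$, and let $|Q|$ denote the volume of $Q$.

\begin{prop}\label{local}
For $f\in\N_L$ and $k\geq0$ there is a function $f_k$, affine on each $Q\in\mathcal Q_k$, such that
\[
\Big(\sum_{Q\in\mathcal Q_k}|Q|\sup_Q|f-f_k|^{4/3}\Big)^{3/4}\leq e_k:=CL\,2^{-k}\Phi_L(2^{-k}).
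\]
Moreover, $|\nabla f_0|\leq C$.
\end{prop}

\begin{proof}
Let $\delta:=2^{-k}$, fix $Q\in\mathcal Q_k$, and let $Q^*$ be the concentric cube of side $3\delta$. Let $\Pi$ be the orthogonal
projection of $L^2(Q^*)$ on affine functions, applied coordinatewise, and set $f_k:=\Pi f$ on $Q$. As $f$ is $1$-Lipschitz, we
have $|\nabla f_k|\leq C$.

For a continuous scalar function $u$, let $E(u)$ be the mean of $|u-\Pi u|$ over $Q^*$. If $\varphi_\delta$ is an even standard
mollifier of radius $\delta$, then
\[
u*\varphi_\delta-u=\frac12\int\Delta_v^2u\;\varphi_\delta(v)dv,\qquad
\nabla^2(u*\varphi_\delta)=\frac12\int\Delta_v^2u\;\nabla^2\varphi_\delta(v)dv.
\]
Two applications of the Poincar\'e inequality to $u*\varphi_\delta$, and the boundedness of $\Pi$ on $L^1(Q^*)$, give
\begin{equation}\label{whitney}
E(u)\leq C\delta^{-2d}\int_{|v|\leq\delta}\int_{Q^*}|\Delta_v^2u(x)|\,dx\,dv.
\end{equation}
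Every $x\in Q$ is the center of a closed half-ball of radius $\delta$, contained in $Q^*$, on which $\Pi u$ does not change sign.
The function $\sigma(\Pi u)-\Pi\sigma(u)$ is affine on this half-ball, so its absolute value at $x$ is at most $C$ times its
mean absolute value there. Since $\sigma$ is $1$-Lipschitz, we obtain
\begin{equation}\label{inverse}
\sup_Q|\sigma(\Pi u)-\Pi\sigma(u)|\leq C\big(E(u)+E(\sigma(u))\big).
\end{equation}
Let $T_j:=\sup_Q|z_j-\Pi z_j|$, so that $T_1=0$. We have
\[
z_{j+1}-\Pi z_{j+1}=W_{j+1}\big(\sigma(z_j)-\sigma(\Pi z_j)\big)+W_{j+1}\big(\sigma(\Pi z_j)-\Pi y_j\big).
\]
Applying $E$ coordinatewise, we deduce from \eqref{inverse} that
\begin{align*}
T_{j+1}&\leq T_j+C|E(z_j)|+C|E(y_j)|,\qquad1\leq j\leq L-2,\\
T_L&\leq T_{L-1}+C|E(z_{L-1})|+C\sum_i|W_{L,i}|\,E(y_{L-1,i}).
\end{align*}
We sum these bounds and use \eqref{whitney}, Minkowski's inequality, $\Delta_v^2z_1=0$ and
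$|\Delta_v^2z_{j+1}|\leq|\Delta_v^2y_j|$. This yields
\[
\sup_Q|f-f_k|=T_L\leq C\delta^{-2d}\int_{|v|\leq\delta}\int_{Q^*}(\Omega_v+\Omega_v')\,dx\,dv.
\]
By Jensen's inequality and the bounded overlap of the cubes $Q^*$, the sum in the statement is at most
$C\sup_{|v|\leq\delta}\int_{[-1,2]^d}(\Omega_v+\Omega_v')^{4/3}dx$. We conclude by applying Proposition~\ref{reg} on each
line parallel to $v$.
\end{proof}

\begin{prop}\label{gen}
Suppose that $d\geq4$, and that $\rho$ has a density on $K$ which is bounded above and away from zero.
Let $L\geq3$ and $n\geq1$.
\begin{enumerate}[a)]
\item We have $\E[D_L(\rho_n,\rho)]\leq CL\,n^{-1/d}\,\Phi_L(n^{-1/d})$.
\item For every sample, we have $D_L(\rho_n,\rho)\geq M_L^{-1}\,n^{-1/d}\,\Phi_L(n^{-1/d})$.
\end{enumerate}
\end{prop}

\begin{proof}
$a)$ Let $N$ be the largest integer such that $2^{Nd}\leq n$, and let $U(g):=\int g\,d(\rho_n-\rho)$. If $Q\in\mathcal Q_k$ with $k\leq N$
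and $|g|\leq\one_Q$, then $n|Q|\geq1$, and expanding the fourth moment gives
\begin{equation}\label{fourth}
\E[U(g)^4]\leq C\,(|Q|/n)^2.
\end{equation}
For $f\in\N_L$ we write $f=f_0+\sum_{k=1}^N(f_k-f_{k-1})+(f-f_N)$, with $f_k$ as in Proposition~\ref{local}.
First, $\E[\sup_f|U(f_0)|]\leq Cn^{-1/2}$. Next, for $Q\in\mathcal Q_k$ with center $x^Q$, let $g_{Q,0}:=\one_Q$ and
$g_{Q,i}(x):=2^k(x_i-x_i^Q)\one_Q(x)$, $1\leq i\leq d$. The coefficients of $f_k-f_{k-1}$ on these functions are bounded by
$C\sup_Q|f_k-f_{k-1}|$. By H\"older's inequality and Proposition~\ref{local},
\[
\sup_f|U(f_k-f_{k-1})|\leq Ce_k\sum_{i=0}^d\Big(\sum_{Q\in\mathcal Q_k}|Q|\,\frac{U(g_{Q,i})^4}{|Q|^4}\Big)^{1/4},
\]
and by \eqref{fourth} the expectation of the right side is at most $Ce_k2^{kd/2}n^{-1/2}$. In the same way,
\[
\E\Big[\sup_f|U(f-f_N)|\Big]\leq e_N\,
\E\Big[\Big(\sum_{Q\in\mathcal Q_N}|Q|\,\frac{(\rho_n(Q)+\rho(Q))^4}{|Q|^4}\Big)^{1/4}\Big]\leq Ce_N.
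\]
By \eqref{elem} we have $e_k\leq2^{3(N-k)/2}e_N$. Since $d\geq4$ and $e_0\geq c$, it follows that
\[
\E[D_L(\rho_n,\rho)]\leq C\sum_{k=0}^Ne_k\,2^{-(N-k)d/2}\leq Ce_N\leq CL\,n^{-1/d}\Phi_L(n^{-1/d}).
\]

\noindent
$b)$ Let $\delta:=1/\lceil(2n)^{1/d}\rceil$, and divide $K$ into cubes of side $\delta$. At least half of them contain no sample
point in their interior. Placing a rescaled copy of a fixed nonnegative smooth bump in the interior of each of these, we obtain
$g\in\mathcal S_\delta$ with $\int g\,d\rho_n=0$ and $\int g\,d\rho\geq c$. The claim follows from \eqref{incl} and \eqref{elem}.
\end{proof}

At fixed depth, the uniform generalization error therefore has the exact order $n^{-3/(2d)}(\log n)^{L-3}$.
If $L\sim(\lambda/d)\log n$, it equals $n^{-(1+\gamma(\lambda))/d+o(1)}$, with $\gamma$ as in Corollary~\ref{logdepth}.
In particular, MaxMin networks reach the exponent of the full Lipschitz class at depth $(\log n)/(\pi d)$ and not at any smaller
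multiple of $\log n$. Since $\mathcal W_1(\rho_n,\rho)\geq cn^{-1/d}$ for every sample, part a) also shows that the lower bound of
Corollary~\ref{critic} is sharp up to the factor $CLM_L$ when $d\geq4$.

\section{Numerical values}\label{s7}

Table~\ref{tab} evaluates the formulas of Corollary~\ref{logdepth}. The exponents of the two activations have the same limit
$1/2$ as $\lambda\to0$. The MaxMin exponent vanishes from $\lambda=1/\pi$ onwards, whereas the ReLU exponent decays only like
$1/(2\pi^2\lambda)$ as $\lambda\to\infty$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\lambda$ & $0.05$ & $0.1$ & $0.2$ & $1/\pi$ & $1$\\
\hline
ReLU & $0.357$ & $0.283$ & $0.195$ & $0.140$ & $0.050$\\
\hline
MaxMin & $0.323$ & $0.216$ & $0.076$ & $0$ & $0$\\
\hline
\end{tabular}
\caption{Exponent $\gamma(\lambda)$ of the norm required at depth $\lambda\log(1/\eps)$.}
\label{tab}
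\end{table}

\end{document}
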